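\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\arabic*),itemsep=2pt}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\arabic*.,leftmargin=*,itemsep=2pt}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVP}{\mathrm{CVP}}
\DeclareMathOperator{\Lan}{Lan}
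\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\dist}{dist}

\title{Interleavings and Lattices\\[4pt]\large An Equivalence and a Dichotomy for Diagrams of Persistence Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can the interleaving distance be approximated once there is no barcode? We consider finitely presented $d$-parameter persistence modules with values in the representations of a fixed finite category over a finite field. This covers multiparameter persistence and the functorial transfer discrepancy of \citet{melodia}. If $d=1$ and the category algebra is semisimple, the distance is computable in polynomial time. We show that in every other case, beginning with a single morphism of one-parameter modules, its approximability is tied to that of lattice problems. For $n$ generators and relations a factor $O(n)$ is attainable in polynomial time, while a factor $n^{1-\delta}$ for any $\delta>0$ would approximate the closest vector problem within a polynomial factor. For direct sums of modules of bounded size we prove the converse as well, so that there the two problems are equivalent. The converse rests on an exchange identity, which determines the decomposition of an unknown interleaving map, restricted to a coarse grid, up to a few integers. Outside the semisimple one-parameter case some factor $n^{\delta_0}$ is already unattainable unless $\mathrm P=\mathrm{NP}$.

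\medskip\noindent\textbf{Keywords.} Interleaving distance, closest vector problem, ladder modules, multiparameter persistence.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two one-parameter persistence modules are compared by matching their barcodes. By the isometry theorem the cost of the best matching is the interleaving distance \citep{chazal,lesnick}, and it can be found in polynomial time \citep{kerber}. Many invariants of data carry more structure than one barcode. They depend on several parameters, or they consist of several modules with maps between them. An instance of the second kind is the transfer criterion of \citet{melodia}. There a functor $J:\A\to\B$ describes a change of task, and the left Kan extension $\Lan_JF$ of a source invariant is compared with an observed diagram $G$ over $\B$. The stability theorem of that paper concerns the functorial discrepancy, the interleaving distance of the two diagrams. Its algorithm evaluates the objectwise discrepancy, a lower bound that is exact for discrete $\B$. This leaves open for which $\B$ the functorial discrepancy can be computed, and how well it can be approximated for the others.

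For two parameters, \citet{bbk} prove that approximating the interleaving distance within a factor below $3$ is NP-hard, building on \citet{bb}. We know of no larger factor in the literature. \citet{bjerkevik} relates the approximation problem to the stability of decompositions, and singles out modules with many small summands as the case that is least understood. For merge trees, \citet{agarwal} prove hardness below $3$ and give an $O(n)$-approximation. Morphisms of one-parameter modules, also called ladder modules, have been studied through their decompositions \citep{escolar,urbancic}, and we have found no result on the complexity of their interleaving distance.

We answer the question by comparing it with the closest vector problem, which asks for the distance from a point to a lattice in $\R^k$. The best known polynomial-time algorithms approximate this distance within a factor that is nearly exponential in $k$. It is widely believed that no polynomial factor is attainable, and lattice-based cryptography is built on assumptions of this kind \citep{ajtai,regev}. Large polynomial factors are, however, not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ \citep{ar}.

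Integers enter in the following way. Suppose that a module has a long row of summands, each a small perturbation of the one before. An interleaving can shift the row by $x$ places, at a cost proportional to $|x|$. Where several rows meet, their shifts have to balance. If the summands of two rows are gradually glued to each other, the two shifts have to agree. A cheap interleaving is therefore a short integer solution of a linear system. We show that every system arises in this way. We also show that, for sums of small modules and approximation factors close to $n$, such systems are the only obstacle.

Write $n$ for the number of generators and relations of the input, and $s$ for the largest number of them in one block of its presentations. We prove the following.
\begin{enumerate}
\item \textbf{An equivalence with lattice problems} (Theorem~\ref{thm:equivalence}). Assume that $d\geq2$ or that the algebra of $\B$ is not semisimple. Then a factor $O(sn^{1-\delta})$ is attainable in polynomial time for some $\delta>0$ if and only if the closest vector problem can be approximated within some polynomial factor in polynomial time. The same holds with $s$ bounded by a constant.
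\item \textbf{A dichotomy with the optimal exponent} (Theorem~\ref{thm:dichotomy}). In the semisimple one-parameter case the distance is computable. In every other case it is NP-hard to approximate within a fixed power of $n$, it can be approximated within $O(n)$, and under the lattice assumption the exponent $1$ cannot be lowered. If $\mathrm P\neq\mathrm{NP}$, then among posets exactly the discrete ones have a tractable functorial discrepancy.
\item \textbf{An exchange identity} (Proposition~\ref{prop:exchange}). Between two suitable grids, the direct sum of the two maps of any interleaving is isomorphic to the direct sum of the structure maps of the two modules. This reduces the quadratic equations of an interleaving to a small linear system over $\Z$.
\end{enumerate}

Several ingredients are borrowed. Restricting a module to a grid that avoids its grades is a standard device \citep[see][]{bs}, and our $O(n)$-approximation is the analogue for modules of the one for merge trees. The shift of a row is the index of a banded invertible matrix, the flow of \citet{kitaev} and \citet{gnvw}. Networks with prescribed equal flows were used for hardness by \citet{sahni}, and weakly glued summands appear in \citet[Example~9.1]{bl}. The embedding in Section~\ref{sec:lower} is a metric version of familiar proofs of wild representation type \citep[compare][]{rs}. The NP-hardness statement uses the theorem of \citet{hs} on shortest vectors. The new parts are the exchange identity, the reduction from interleavings to lattices, and a reduction in the opposite direction whose output has bounded blocks and size linear in the gap.

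\section{The Approximation Framework}\label{sec:framework}
\textbf{Conventions.} We fix a finite field $\K$, a nonempty finite category $\B$ and an integer $d\geq1$. Constants in $O(\cdot)$ may depend on them. The \textbf{category algebra} $\Lambda=\K\B$ has the morphisms of $\B$ as a basis, with composition as the product and product zero for morphisms that do not compose. Its left modules are the functors from $\B$ to $\K$-vector spaces. We put $\lambda=\dim_\K\Lambda$ and $\one=(1,\ldots,1)\in\R^d$, and all tensor products are over $\K$.

A \textbf{persistence module} is a functor $M$ from the poset $\R^d$ to $\Lambda$-modules. For $d=1$ this is a $\B$-shaped diagram of ordinary persistence modules. An \textbf{$\eps$-interleaving} of $M$ and $N$ consists of natural maps $\varphi_p:M_p\to N_{p+\eps\one}$ and $\psi_p:N_p\to M_{p+\eps\one}$ whose two composites are the structure maps from $p$ to $p+2\eps\one$. It induces an $\eps'$-interleaving for every $\eps'\geq\eps$. The \textbf{interleaving distance} $d_I(M,N)\in[0,\infty]$ is the infimum of the $\eps\geq0$ for which one exists.

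\textbf{Inputs.} A \textbf{presentation} consists of finitely many generators and relations, each with an object $b$ of $\B$ and a \textbf{grade} in $\mathbb Q^d$, and of a matrix over $\Lambda$ that expresses every relation through generators of smaller or equal grade. A generator or relation with object $b$ stands for a copy of the representable module $\K\B(b,-)$. The presented module has at $p$ the cokernel of the submatrix of generators and relations of grade at most $p$. The nonzero entries of the matrix define a bipartite graph, and its connected components present direct summands, the \textbf{blocks}.

An \textbf{input} is a pair of presentations of modules $M$ and $N$. We write $n\geq1$ for their total number of generators and relations, and $s$ for the largest such number in one block. Running times refer to the bit length. An algorithm \textbf{approximates $d_I$ within $\gamma$} if it returns a value $\rho$ with $d_I(M,N)\leq\rho\leq\gamma\,d_I(M,N)$. We speak of the \textbf{barcode case} if $d=1$ and $\Lambda$ is semisimple.

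\begin{example}\label{ex:cases}
If $\B$ has a single morphism, we obtain the usual $d$-parameter modules. If $\B$ is a poset, its non-identity morphisms span the radical of $\Lambda$, so $\Lambda$ is semisimple iff $\B$ is discrete. In particular ladder modules, where $\B=\{0\to1\}$ and $d=1$, are outside the barcode case. If $\B$ is a group, we obtain equivariant persistence, and $\Lambda$ is semisimple iff the order of the group is nonzero in $\K$.

For $d=1$ and a functor $J:\A\to\B$ of finite categories, the functorial discrepancy of \citet{melodia} is $d_I(\Lan_JF,G)$. The functor $\Lan_J$ preserves cokernels and sends $\K\A(a,-)$ to $\K\B(Ja,-)$. Applying $J$ to a presentation of $F$ thus gives one of $\Lan_JF$ without increasing $n$ or $s$. So our algorithms apply to every change of task, and our lower bounds hold already for $J=\mathrm{id}_\B$.
\end{example}

\textbf{Lattices.} Let $a>0$ be rational. An instance of the promise problem $\CVP_a$ consists of a basis of a lattice $L\subseteq\Z^k$, a point $t\in\Z^k$ and a rational $R>0$. It is \textbf{positive} if the Euclidean distance satisfies $\dist(t,L)\leq R$, and \textbf{negative} if $\dist(t,L)>k^aR$. Our main result compares this problem with the interleaving distance in both directions.

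\begin{theorem}\label{thm:equivalence}
Outside the barcode case there is a constant $s_0$ such that the following are equivalent:
\begin{enumerate}
\item\label{it:eq-cvp} \textbf{Closest Vectors.} For some $a$ the problem $\CVP_a$ is solvable in polynomial time.
\item\label{it:eq-all} \textbf{All Inputs.} For some $\delta>0$ a polynomial-time algorithm approximates $d_I$ within $O(sn^{1-\delta})$.
\item\label{it:eq-small} \textbf{Bounded Blocks.} For some $\delta>0$ a polynomial-time algorithm approximates $d_I$ within $O(n^{1-\delta})$ on the inputs with $s\leq s_0$.
\end{enumerate}
In the implication from \ref{it:eq-cvp} to \ref{it:eq-all} one can take $\delta=1/(a+3)$.
\end{theorem}

The second theorem places no restriction on the blocks and classifies all triples $(\K,\B,d)$.

\begin{theorem}\label{thm:dichotomy}
In the barcode case $d_I$ is computable in polynomial time. In every other case the following hold:
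\begin{enumerate}
\item\label{it:di-upper} \textbf{Linear Factor.} A polynomial-time algorithm approximates $d_I$ within $6dn+2$.
\item\label{it:di-opt} \textbf{Optimality.} For no $\delta>0$ does a polynomial-time algorithm approximate $d_I$ within $O(n^{1-\delta})$, unless some $\CVP_a$ is solvable in polynomial time.
\item\label{it:di-np} \textbf{NP-Hardness.} For an absolute constant $\delta_0>0$, no polynomial-time algorithm approximates $d_I$ within $n^{\delta_0}$, even on the inputs with $s\leq s_0$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. For the algorithms it suffices to work at one scale. A \textbf{$\gamma$-test} accepts every input with $d_I\leq1$ and rejects every input with $d_I>\gamma$, where $\gamma\geq1$ is an integer computable in polynomial time from $n$ and $s$. The first half of the next lemma is the argument of the closure theorem of \citet{lesnick}.

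\begin{lemma}\label{lem:test}
If $d_I(M,N)$ is finite, then $M$ and $N$ are $d_I(M,N)$-interleaved. A polynomial-time $\gamma$-test yields a polynomial-time approximation within $\gamma$.
\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{The Possible Values.} Let $E$ be the set of numbers $|\alpha-\alpha'|$ and $|\alpha-\alpha'|/2$, where $\alpha$ and $\alpha'$ run over the coordinates of the grades. An $\eps$-interleaving is specified by the images of the generators, and its conditions are checked on the generators and relations. Its existence therefore depends only on which of the inequalities $\alpha\leq\alpha'+\eps$ and $\alpha\leq\alpha'+2\eps$ hold. These do not change on an interval $[e,e')$ between consecutive elements of $E\cup\{\infty\}$. So a finite distance lies in $E$ and is attained.
\item \textbf{The Search.} Testing at the scale $\eps$ means dividing all grades by $\eps$ and running the test. Let $e_1$ be the least positive element of $E\cup\{1\}$. The test at $e_1/(2\gamma)$ accepts iff $d_I=0$, and then we return $0$. Otherwise we return $\gamma\eps$ for the least positive $\eps\in E$ at which the test accepts, and $\infty$ if there is none. Acceptance gives $d_I\leq\gamma\eps$. If $d_I$ is finite, the test at $d_I$ accepts, so $\eps$ exists and $\eps\leq d_I$.\qedhere
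\end{steps}
\end{proof}

\section{Restriction to Grids and the Exchange Identity}\label{sec:grids}
An interleaving is a pair of morphisms, and on a coarse grid each of them decomposes into indecomposable morphisms. In this section we determine most of that decomposition without knowing the interleaving.

\textbf{Grid Modules.} A \textbf{grid module} is a finitely presented functor from $\Z^d$ to $\Lambda$-modules, and an \textbf{arrow} is a morphism of grid modules. Morphisms between arrows are commutative squares. Both categories have finite-dimensional morphism spaces and split idempotents, so the Krull--Schmidt theorem holds in them. We write $[X]$ for the vector of multiplicities of the indecomposables in $X$, and compare such vectors entrywise. A \textbf{type} is an isomorphism class of indecomposable arrows. Taking sources and targets defines additive maps $\src$ and $\tgt$ from integer combinations of types to integer combinations of indecomposable grid modules.

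A grid module with $m$ generators has at most $\lambda m$ indecomposable summands. Indeed, the additive quantity $\sum_p\dim_\K(X_p/\sum_{q<p}\operatorname{im}X_{q\leq p})$ is at most $\lambda m$, and it is positive on every nonzero summand.

Multiplicity vectors are computable in polynomial time. Restriction to the finite grid spanned by the coordinates of all grades involved turns grid modules and arrows into modules of polynomial dimension over a finite-dimensional algebra, and it preserves decompositions and reflects isomorphism. Over a fixed finite field such modules can be decomposed into indecomposables and tested for isomorphism in deterministic polynomial time \citep{cik}.

Let $(\Sigma X)_p=X_{p+\one}$, and let $\tau_X:X\to\Sigma X$ consist of the structure maps. An arrow $u:X\to Y$ is \textbf{short} if some $v:Y\to\Sigma X$ satisfies $vu=\tau_X$ and $(\Sigma u)v=\tau_Y$. Then $(\tau_Yu,v)$ is a $1$-interleaving of grid modules. Identities are short, and so are direct sums of short arrows. Summands of short arrows are short as well, by taking the corresponding diagonal entry of $v$.

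\textbf{Restrictions.} Fix an integer $c\geq1$, the \textbf{mesh}. For a presented module $X$ and an integer $g$ let $X^g$ be the grid module $p\mapsto X_{cp+g\one}$. It is presented by the same matrix, with every grade coordinate $\alpha$ replaced by $\lceil(\alpha-g)/c\rceil$. For $g\leq h$ the structure maps form an arrow
\[X^{g,h}:X^g\to X^h.\]
It is short if $h\leq g+c$, because $X^{g+c}=\Sigma X^g$.

A block is \textbf{active} at $g$ if one of its grade coordinates lies in $[g-1,g+1]+c\Z$, and \textbf{quiet} at $g$ otherwise. For a quiet block $X$ the arrows $X^{g-1,g}$ and $X^{g,g+1}$ are isomorphisms. One coordinate causes activity at no more than three residues modulo $c$. Hence a block is active at no more than $3ds$ residues, and at some $g\in\{1,\ldots,c\}$ at most $3dn/c$ blocks of the input are active.

\begin{lemma}\label{lem:grid}
Let $M,N$ be an input and $g\in\Z$.
\begin{enumerate}
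\item\label{it:gr-return} \textbf{Leaving the Grid.} If $M^g$ and $N^g$ are $j$-interleaved for an integer $j\geq0$, then $d_I(M,N)\leq(j+2)c$.
\item\label{it:gr-split} \textbf{Splitting.} Let $X_1\oplus X_2\xrightarrow{e}Y\xrightarrow{f}Z_1\oplus Z_2$ be arrows with $fe=u_1\oplus u_2$, where $u_2:X_2\to Z_2$ is an isomorphism. Then $Y=Y_1\oplus Y_2$ with $e(X_i)\subseteq Y_i$ and $f(Y_i)\subseteq Z_i$, and the maps $X_2\to Y_2\to Z_2$ are isomorphisms.
\item\label{it:gr-quiet} \textbf{Quiet Blocks.} If $M$ and $N$ are $1$-interleaved and $U_M$ is the sum of the blocks of $M$ that are active at $g$, then $[M^g]\leq[N^g]+[U_M^g]$.
\end{enumerate}
\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{Leaving the Grid.} Extend a grid module $X$ to $\R^d$ by $q\mapsto X_{\lfloor(q-g\one)/c\rfloor}$. This turns $j$-interleavings into $jc$-interleavings. The extension of $M^g$ is $c$-interleaved with $M$ by structure maps, and likewise for $N$. Composing the three interleavings gives the bound.
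\item \textbf{Splitting.} Let $\pi$ be the projection onto $Z_2$. Since $\pi fe$ restricts to the isomorphism $u_2$ on $X_2$, we have $Y=\ker(\pi f)\oplus e(X_2)$. These two summands have the stated properties.
\item \textbf{Quiet Blocks.} The composite $M^{g-1}\xrightarrow{\varphi}N^g\xrightarrow{\psi}M^{g+1}$ is $M^{g-1,g+1}$. It respects the blocks and is an isomorphism on the quiet ones. By \ref{it:gr-split} their restriction is a summand of $N^g$.\qedhere
\end{steps}
\end{proof}

If the mesh exceeds $3dn$, all blocks can be made quiet at once, and this already gives the linear factor.

\begin{proposition}\label{prop:linear}
There is a polynomial-time $(6dn+2)$-test.
\end{proposition}

\begin{proof}
Put $c=3dn+1$, choose $g$ at which no block is active, and accept iff $M^g\cong N^g$. If $d_I\leq1$, then Lemma~\ref{lem:grid}\ref{it:gr-quiet}, applied in both directions, gives $[M^g]=[N^g]$. If the test accepts, then $d_I\leq2c$ by Lemma~\ref{lem:grid}\ref{it:gr-return}.
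\end{proof}

For a smaller mesh there may be active blocks at every offset. We then use two offsets $g$ and $h$, chosen so that different blocks are active at them.

\begin{proposition}\label{prop:exchange}
Let $(\varphi,\psi)$ be a $1$-interleaving of $M$ and $N$, let $h\geq g+2$, and suppose that no block of $M$ is active at both $g$ and $h$. Let $U_M,U_N$ be the sums of the blocks of $M,N$ that are active at $g$, and $V_M,V_N$ the sums of those active at $h$. Consider the arrows
\[\zeta:M^g\xrightarrow{\varphi}N^{g+1}\to N^h,\qquad\zeta':N^g\xrightarrow{\psi}M^{g+1}\to M^h.\]
\begin{enumerate}
\item\label{it:ex-id} \textbf{Exchange.} There is an isomorphism of arrows $\zeta\oplus\zeta'\cong M^{g,h}\oplus N^{g,h}$.
\item\label{it:ex-loc} \textbf{Localisation.} The multiplicities of $\zeta$ satisfy
\begin{align}
-[U_N^{g,h}]&\leq[\zeta]-[N^{g,h}]\leq[U_M^{g,h}],\label{eq:loc-g}\\
-[V_M^{g,h}]&\leq[\zeta]-[M^{g,h}]\leq[V_N^{g,h}].\label{eq:loc-h}
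\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
~\begin{steps}
\item \textbf{Two Splittings.} Write $M=M_1\oplus M_2$ with $M_1=V_M$. Then $M_1$ is quiet at $g$ and $M_2$ is quiet at $h$. We apply Lemma~\ref{lem:grid}\ref{it:gr-split} to $M^{g-1}\to N^g\to M^{g+1}$ and to $M^{h-1}\to N^h\to M^{h+1}$. This gives decompositions $N^g=Y_1\oplus Y_2$ and $N^h=Z_1\oplus Z_2$ in which $\psi$ and $\varphi$ are diagonal, with entries
\[\psi_i:Y_i\to M_i^{g+1},\qquad\varphi_i:M_i^{h-1}\to Z_i,\]
and in which $\psi_1$ and $\varphi_2$ are isomorphisms.
\item \textbf{The Exchange.} Put $\omega_1=\varphi_1\circ M_1^{g,h-1}$ and $\omega_2=M_2^{g+1,h}\circ\psi_2$. Naturality and the interleaving identity give
\[\zeta=\varphi\circ M^{g,h-1},\qquad\zeta'=M^{g+1,h}\circ\psi,\qquad N^{g,h}=\varphi\circ M^{g+1,h-1}\circ\psi,\]
so all three arrows are diagonal. Composing an arrow with an isomorphism does not change its isomorphism class, and $\psi_1$, $\varphi_2$, $M_1^{g,g+1}$ and $M_2^{h-1,h}$ are isomorphisms. Therefore
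\[\zeta\cong\omega_1\oplus M_2^{g,h},\qquad\zeta'\cong M_1^{g,h}\oplus\omega_2,\qquad N^{g,h}\cong\omega_1\oplus\omega_2.\]
Adding the first two gives \ref{it:ex-id}.
\item \textbf{The Lower Bounds.} Write $N=U_N\oplus Q$. Splitting $N^{g-1}\to M^g\to N^{g+1}$ makes $\varphi:M^g\to U_N^{g+1}\oplus Q^{g+1}$ diagonal with an invertible second entry. So $Q^{g+1,h}\cong Q^{g,h}$ is a summand of $\zeta$, which is the lower bound in \eqref{eq:loc-g}. The lower bound in \eqref{eq:loc-h} says that $M_2^{g,h}$ is a summand of $\zeta$, and for this the second step used only the splitting at $h$.
\item \textbf{The Upper Bounds.} The third step did not use the hypothesis on the blocks, so it also holds with $M$ and $N$ exchanged:
\[[\zeta']\geq[M^{g,h}]-[U_M^{g,h}],\qquad[\zeta']\geq[N^{g,h}]-[V_N^{g,h}].\]
Substituting $[\zeta']=[M^{g,h}]+[N^{g,h}]-[\zeta]$ gives both upper bounds.\qedhere
\end{steps}
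\end{proof}

By \eqref{eq:loc-g} and \eqref{eq:loc-h}, the multiplicity of a type in $\zeta$ can be read off the input unless the type occurs both in a block active at $g$ and in a block active at $h$. The remaining multiplicities play the role of the shifts described in Section~\ref{sec:intro}.

\section{From Interleavings to Closest Vectors}\label{sec:upper}
The unknown multiplicities satisfy linear equations, because the source and the target of $\zeta$ are known. An approximate lattice algorithm certifies only a solution that may be much longer than the true one, and such a solution can call for a negative number of copies of a type. We choose $h$ so that the sources of all undetermined types occur very often in $N^g$. The missing copies can then be borrowed.

\begin{theorem}\label{thm:upper}
For every rational $a>0$ there is a polynomial-time algorithm that maps an input $M,N$ to an instance of $\CVP_a$ which is positive if $d_I(M,N)\leq1$ and negative if $d_I(M,N)>4c$, where
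\begin{equation}\label{eq:parameters}
k=\lceil n^{1/(a+3)}\rceil,\qquad\Gamma=\lceil k^{a+1}\rceil,\qquad c=17\lambda d\,s\,k\,\Gamma=O\bigl(sn^{1-1/(a+3)}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We use the mesh $c$ and the notation of Proposition~\ref{prop:exchange}. Put $U=U_M\oplus U_N$ and $V=V_M\oplus V_N$, and write $N=U_N\oplus Q$.
\begin{steps}
\item \textbf{The First Offset.} Choose $g$ at which at most $3dn/c$ blocks are active. Then $U$ has at most $3dsn/c$ generators. By \eqref{eq:parameters},
\[2\lambda\cdot3dsn/c\leq n/(k\Gamma)\leq n/k^{a+2}\leq k.\]
So $U$ consists of at most $k$ blocks, and $U^g$ and every $U^{g,h}$ have at most $k$ indecomposable summands, counted with multiplicity.
\item \textbf{The Second Offset.} Call an indecomposable grid module \textbf{scarce} if its multiplicity in $M^g\oplus N^g$ is less than $2\Gamma+2$ times its multiplicity in $U^g$. The scarce modules have total multiplicity at most $(2\Gamma+2)k$ in $M^g\oplus N^g$. Mark the blocks of $U$, and every block $X$ for which $X^g$ has a scarce summand. At most $(2\Gamma+3)k\leq5k\Gamma$ blocks are marked, and together they are active at no more than $15ds\,k\Gamma<c-1$ residues. Choose $h\in\{g+2,\ldots,g+c\}$ at which all marked blocks are quiet. Then no block is active at both $g$ and $h$, and all summands of $U^{g,h}$ are short.
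\item \textbf{The Instance.} Let $\T$ be the set of types that occur both in $U^{g,h}$ and in $V^{g,h}$, so that $|\T|\leq k$. Let $x^0$ agree with $[M^{g,h}]-[N^{g,h}]$ on the types that occur in $U^{g,h}$ and lie outside $\T$, and let it vanish elsewhere. Let $\pi:P\to P'$ be the direct sum of $\Gamma$ copies of every type in $\T$. The algorithm checks that
\begin{equation}\label{eq:checks}
x^0+[U_N^{g,h}]\geq0,\qquad[P]\leq[Q^g],
\end{equation}
and that the linear system
\begin{equation}\label{eq:system}
\src(x^0+y)=[M^g]-[N^g],\qquad\tgt(x^0+y)=0
\end{equation}
has a solution $y\in\Z^\T$. If a check fails, it outputs a fixed negative instance. Otherwise the solutions form a coset $y^*+L$, and $y^*$ and a basis of $L$ are computable in polynomial time \citep{kb}. It pads $\Z^\T$ with zero coordinates to $\Z^k$ and outputs the lattice $L$, the point $-y^*$ and the radius $k$.
\item \textbf{An Interleaving Gives a Short Solution.} Let $d_I(M,N)\leq1$. By Lemma~\ref{lem:test} there is a $1$-interleaving, and we put $x=[\zeta]-[N^{g,h}]$. By \eqref{eq:loc-g}, the vector $x$ is supported on the types of $U^{g,h}$ and satisfies $\|x\|_1\leq k$ and $x\geq-[U_N^{g,h}]$. By \eqref{eq:loc-h} it agrees with $[M^{g,h}]-[N^{g,h}]$ on the types that do not occur in $V^{g,h}$. Hence $x=x^0+y$ with $y\in\Z^\T$ and $\|y\|_2\leq k$, and the first check in \eqref{eq:checks} succeeds. Since $\zeta$ has source $M^g$ and target $N^h$, the vector $y$ solves \eqref{eq:system}.
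\item \textbf{Enough Copies Are Available.} Still assume $d_I(M,N)\leq1$, and let $Y$ be an indecomposable summand of $P$. Let $u$ and $q$ be its multiplicities in $U^g$ and $Q^g$. Its multiplicity in $P$ is at most $\Gamma u$, because the types of $\T$ are distinct summands of $U^{g,h}$. They are also summands of $V^{g,h}$, so $Y$ occurs in $X^g$ for some block $X$ that is active at $h$. This block is unmarked, so $Y$ is not scarce. The multiplicity of $Y$ is at most $q+u$ in $N^g$, and also in $M^g$ by Lemma~\ref{lem:grid}\ref{it:gr-quiet}. Thus $2q+2u\geq(2\Gamma+2)u$, that is $q\geq\Gamma u$. The second check succeeds, and the output is positive.
\item \textbf{A Longer Solution Gives an Interleaving.} Suppose that the output is not negative. Then \eqref{eq:checks} holds, and \eqref{eq:system} has a solution with $\|y\|_\infty\leq k^a\cdot k\leq\Gamma$. The vector
\[\bigl(x^0+[U_N^{g,h}]\bigr)+\bigl(y+[\pi]\bigr)\]
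is nonnegative and supported on the types of $U^{g,h}$. It is therefore the multiplicity vector of a short arrow $\xi$. Write $Q^g\cong P\oplus C$. By \eqref{eq:system},
\[\src[\xi]=[M^g]-[N^g]+[U_N^g]+[P]=[M^g]-[C],\qquad\tgt[\xi]=[U_N^h]+[P'].\]
Up to isomorphism we thus have two short arrows with the same target,
\[M^g\xrightarrow{\ \xi\oplus\mathrm{id}_C\ }U_N^h\oplus P'\oplus C\xleftarrow{\ U_N^{g,h}\oplus\pi\oplus\mathrm{id}_C\ }N^g.\]
So $M^g$ and $N^g$ are $2$-interleaved, and $d_I(M,N)\leq4c$ by Lemma~\ref{lem:grid}\ref{it:gr-return}.\qedhere
\end{steps}
\end{proof}

There is a constant $C$ such that the closest vector problem with gap $C\sqrt k$ lies in $\mathrm{NP}\cap\mathrm{coNP}$ \citep{ar}. The reduction therefore has an unconditional consequence.

\begin{corollary}\label{cor:conp}
For every $\eta>0$, the problem of distinguishing $d_I\leq1$ from $d_I>sn^{5/7+\eta}$ lies in $\mathrm{NP}\cap\mathrm{coNP}$.
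\end{corollary}

\begin{proof}
Choose $a>1/2$ with $1-1/(a+3)<5/7+\eta$. For large $n$ the parameters \eqref{eq:parameters} satisfy $k^a\geq C\sqrt k$ and $4c\leq sn^{5/7+\eta}$, and Theorem~\ref{thm:upper} applies. For bounded $n$ all candidates for a $1$-interleaving can be enumerated, since $\K$ is finite.
\end{proof}

For bounded blocks, factors close to $n$ are thus not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.

\section{From Closest Vectors to Interleavings}\label{sec:lower}
The opposite reduction has three stages. We pass from lattices to sparse linear systems, from these to vector spaces with three filtrations, and from those to persistence modules. The first stage does not depend on the desired gap $c$, and the other two produce objects of size linear in $c$. This linear dependence is what yields the exponent $1$.

\begin{definition}\label{def:sparse}
A \textbf{sparse system} of size $p+q$ is a system $Ax=b$ with $A\in\{0,1\}^{p\times q}$ and $b\in\{0,1\}^p$ such that the support $I_v\subseteq\{1,\ldots,p\}$ of every column $v$ has one, two or three elements, and $I_w\not\subseteq I_v$ whenever $w\neq v$.
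\end{definition}

Expanding numbers into digits brings every integer system with bounds into this form.

\begin{lemma}\label{lem:digits}
Let a system of integer linear equations in unknowns $y_j$ and integers $H_j\geq1$ be given in binary. One can compute in polynomial time a sparse system with the following properties. If the given system has an integer solution with $|y_j|\leq H_j$ for all $j$, then the sparse system has an integer solution with $\|x\|_\infty\leq1$. Every integer solution $x$ of the sparse system yields an integer solution of the given system with $|y_j|\leq2H_j\|x\|_\infty$ for all $j$.
\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{Digits of the Unknowns.} Choose $m_j$ with $H_j\leq2^{m_j}-1\leq2H_j$ and substitute $y_j=\sum_{l=0}^{m_j-1}2^ly_{jl}$. Digits in $\{-1,0,1\}$ represent every integer in $[-H_j,H_j]$, and arbitrary integer digits give $|y_j|\leq2H_j\max_l|y_{jl}|$. Add an unknown $x_0$ with the equation $x_0=1$, and use it to make all other equations homogeneous. Let $m$ be the resulting number of unknowns.
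\item \textbf{Digits of the Coefficients.} Write a homogeneous equation as $\sum_{l=0}^{r}2^l\sigma_l=0$, where the linear forms $\sigma_l$ have coefficients in $\{-1,0,1\}$. Replace it by the equations $\sigma_l+\kappa_l-2\kappa_{l+1}=0$ for $0\leq l\leq r$. Here $\kappa_0=\kappa_{r+1}=0$, and every other $\kappa_l$ is a sum of $m$ new unknowns. Adding these equations with weights $2^l$ returns the old one. Conversely, for a solution of the old equation in $\{-1,0,1\}^m$ the carries $\kappa_l=2^{-l}\sum_{j<l}2^j\sigma_j=-\sum_{j\geq l}2^{j-l}\sigma_j$ are integers in $[-m,m]$. So the new unknowns can be chosen in $\{-1,0,1\}$.
\item \textbf{Copies of the Unknowns.} All coefficients now lie in $[-2,2]$. Let an unknown $z$ have $\ell$ occurrences, a coefficient $\pm2$ counting twice. Replace it by $z_1,\ldots,z_{2\ell+4}$ with the cyclic equations $z_j+z_{j+1}=0$, so that the even copies stand for $z$ and the odd ones for $-z$. Replace the $j$-th occurrence by $z_{2j}$ or $z_{2j-1}$, according to its sign. All coefficients are now $0$ or $1$. Every unknown occurs in two cyclic equations, which together determine it, and in at most one other equation. So the system is sparse.\qedhere
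\end{steps}
\end{proof}

The gap in $\CVP_a$ is measured by the dimension and not by the bit length. Basis reduction removes the dependence on the latter.

\begin{lemma}\label{lem:lattice}
Given $L\subseteq\Z^k$, $t$ and $R$, a polynomial-time algorithm either correctly reports $\dist(t,L)>R$ or computes a sparse system of size at most polynomial in $k$ with the following properties. If $\dist(t,L)\leq R$, it has an integer solution with $\|x\|_\infty\leq1$. If it has an integer solution with $\|x\|_\infty\leq c$, where $c\geq1$, then $\dist(t,L)\leq21ck^3R$.
\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{Reduction of the Basis.} Compute a basis $b_1,\ldots,b_\ell$ of $L$ with $\prod_i\|b_i\|\leq2^{\ell(\ell-1)/4}\det L$ \citep{lll}, and translate $t$ by a lattice vector so that $\|t\|\leq2^{k}\dist(t,L)$ \citep{babai}. If $\|t\|>2^kR$, report $\dist(t,L)>R$. Otherwise put $\Theta=2^{(k+1)^2}$. A lattice vector $\sum_iz_ib_i$ within distance $R$ of $t$ has length at most $(2^k+1)R$, so Cramer's rule and Hadamard's inequality give $|z_i|\,\|b_i\|\leq\Theta R$ for all $i$.
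\item \textbf{Vectors of Moderate Length.} Delete the $b_i$ with $\|b_i\|>\Theta R$, for which $z_i=0$. Replace every $b_i$ with $\|b_i\|<R$ by its least positive multiple of length at least $R$, which is shorter than $2R$. Let $B$ be the matrix of the resulting vectors. They lie in $L$ and have lengths in $[R,\Theta R]$. If $\dist(t,L)\leq R$, then rounding the coefficients towards zero gives an integer vector $z$ with $\|z\|_\infty\leq\Theta$ and $\|Bz-t\|\leq(2k+1)R$.
\item \textbf{Rounding.} The entries of $\tilde B=\lfloor\Theta B/R\rfloor$ and $\tilde t=\lfloor\Theta t/R\rfloor$ have $O(k^2)$ bits, and for every $z$
\begin{equation}\label{eq:round}
\bigl\|(\tilde Bz-\tilde t)-\tfrac{\Theta}{R}(Bz-t)\bigr\|_\infty\leq k\|z\|_\infty+1.
\end{equation}
Apply Lemma~\ref{lem:digits} to the system $\tilde Bz-e=\tilde t$, with the bound $5k\Theta$ on all entries of $z$ and $e$. If $\dist(t,L)\leq R$, then \eqref{eq:round} and the second step give a solution within the bound. A solution of the sparse system with $\|x\|_\infty\leq c$ gives $\|z\|_\infty,\|e\|_\infty\leq10ck\Theta$. Then $\|Bz-t\|_\infty\leq21ck^2R$ by \eqref{eq:round}, which implies the claim.\qedhere
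\end{steps}
\end{proof}

The second stage turns every unknown into the shift of at most three rows of basis vectors.

\begin{definition}\label{def:filtered}
Let $T\geq1$ be an integer. A \textbf{filtered space} of height $T$ is a finite-dimensional vector space $W$ with three increasing families of subspaces $F^j_r$, for $j=1,2,3$ and $r\in\R$, such that $F^j_r$ depends only on $\lfloor r\rfloor$, is $0$ for $r<0$ and is $W$ for $r\geq T$. An \textbf{$\eps$-isomorphism} of filtered spaces is a linear isomorphism $f:W\to W'$ with $f(F^j_r)\subseteq F'^j_{r+\eps}$ and $f^{-1}(F'^j_r)\subseteq F^j_{r+\eps}$ for all $j$ and $r$.
\end{definition}

\begin{proposition}\label{prop:rows}
From a sparse system of size $\mu$ and an integer $c\geq1$ one can compute, in time polynomial in $\mu$ and $c$, filtered spaces $W$ and $W'$ over $\K$ of a common height $T>c$ with the following properties:
\begin{enumerate}
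\item\label{it:row-size} \textbf{Size.} Each has dimension at most $21c\mu$ and is given as a direct sum of filtered spaces of dimension at most $3$.
\item\label{it:row-yes} \textbf{Completeness.} If the system has an integer solution with $\|x\|_\infty\leq1$, then there is a $1$-isomorphism $W\to W'$.
\item\label{it:row-no} \textbf{Soundness.} If there is a $c$-isomorphism $D\otimes W\to D\otimes W'$ over some extension field $D$ of $\K$, then the system has an integer solution with $\|x\|_\infty\leq c$.
\end{enumerate}
\end{proposition}

\begin{proof}
~\begin{steps}
\item \textbf{The Data.} Both spaces have a basis vector $e_{i,v,t}$ for every column $v$, every $i\in I_v$ and every integer $t\in[-3c,3c]$. We call $i$ its \textbf{equation} and $t$ its \textbf{time}. For every $i$ with $b_i=1$ there is one further basis vector of equation $i$. Its time is $-3c$ in $W$ and $3c$ in $W'$. The \textbf{position} of a basis vector of equation $i$ and time $t$ is $10ci+t$, and we put $T=10c(p+1)$.

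Let $F^1_r$ be spanned by the basis vectors of position at most $r$, and $F^2_r$ by those of position at least $T-r$. With $u_{v,t}=\sum_{i\in I_v}e_{i,v,t}$, let $F^3_r$ be spanned by the $u_{v,t}$ with $|t|\leq r$ if $r<3c$, and let it be the whole space if $r\geq3c$. The same rules define the filtrations of $W'$. All filtrations split along the subspaces spanned by the $e_{i,v,t}$ with fixed $(v,t)$ and the lines of the further vectors. The dimension is at most $3q(6c+1)+p$, which gives \ref{it:row-size}.
\item \textbf{Shifting the Rows.} Let $x\in\{-1,0,1\}^q$ be a solution. Send $e_{i,v,t}$ to $e_{i,v,t+x_v}$ whenever $|t+x_v|\leq3c$. Let $n_i^{\pm}$ be the number of $v$ with $i\in I_v$ and $x_v=\pm1$, so that $n_i^+=n_i^-+b_i$. In equation $i$ at time $3c$ there remain $n_i^+$ unmatched basis vectors of $W$ and $n_i^-+b_i$ of $W'$. At time $-3c$ there remain $n_i^-+b_i$ of $W$ and $n_i^+$ of $W'$. We match them in any way that keeps equation and time. The resulting bijection of the bases changes positions by at most $1$. For $|t|<3c$ it sends $u_{v,t}$ to $u_{v,t+x_v}$, and its inverse sends $u_{v,t}$ to $u_{v,t-x_v}$. This proves \ref{it:row-yes}.
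\item \textbf{The Matrix Is Banded.} Let $f$ be a $c$-isomorphism over $D$, and take all spans over $D$ from now on. A basis vector of position $r$ lies in $F^1_r\cap F^2_{T-r}$. So its image involves only positions within $c$ of $r$. Positions in different equations differ by at least $4c$. Hence $f$ preserves equations and changes times by at most $c$, and so does $f^{-1}$.
\item \textbf{The Rows of an Unknown Move Together.} Let $-2c<t\leq0$. Then $f(u_{v,t})\in F'^3_{3c-1}$, so it is a combination of vectors $u_{w,t'}$. These have pairwise disjoint supports, and $f(u_{v,t})$ involves only the equations in $I_v$. So only columns with $I_w\subseteq I_v$ appear, that is $w=v$. Comparing the components in each equation gives
\begin{equation}\label{eq:together}
f(e_{i,v,t})=\sum_{t'}\beta^v_{t',t}\,e_{i,v,t'}\qquad(i\in I_v,\ -2c<t\leq0),
\end{equation}
with coefficients that do not depend on $i$. Let $r_v\in[0,2c]$ be the rank of the matrix of the $\beta^v_{t',t}$ with $t'>-c$ and $-2c<t\leq0$.
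\item \textbf{Counting Dimensions.} Fix an equation $i$, and let $m_i$ be the number of $v$ with $i\in I_v$. Let $E\subseteq D\otimes W$ be spanned by the basis vectors of equation $i$ and time at most $0$, and $E'\subseteq D\otimes W'$ by those of equation $i$ and time at most $-c$. By the third step $E'\subseteq f(E)$, and so
\[\dim f(E)/E'=\bigl((3c+1)m_i+b_i\bigr)-(2c+1)m_i=cm_i+b_i.\]
The basis vectors of $E$ with time at most $-2c$ are mapped into $E'$. The quotient is therefore spanned by the images of the vectors \eqref{eq:together}, and its dimension is $\sum_{v:\,i\in I_v}r_v$. Hence $x_v=r_v-c$ solves the system, which proves \ref{it:row-no}.\qedhere
\end{steps}
\end{proof}

The third stage shows that filtered spaces embed into persistence modules whenever we leave the barcode case. For $d=1$ the three filtrations are placed one after the other, and the radical of $\Lambda$ forces an interleaving to act on all three by the same matrix.

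\begin{proposition}\label{prop:embedding}
Outside the barcode case there are a finite extension field $D$ of $\K$, a constant $s_0$ and, for every height $T$, a construction $W\mapsto M(W)$ from filtered spaces over $\K$ to persistence modules with the following properties:
\begin{enumerate}
\item\label{it:em-size} \textbf{Size.} It preserves direct sums. For $\dim W\leq3$, a presentation of $M(W)$ with at most $s_0$ generators and relations is computable in polynomial time.
\item\label{it:em-yes} \textbf{Completeness.} An $\eps$-isomorphism $W\to W'$ gives an $\eps$-interleaving of $M(W)$ and $M(W')$.
\item\label{it:em-no} \textbf{Soundness.} For $\eps<T$, an $\eps$-interleaving of $M(W)$ and $M(W')$ gives an $\eps$-isomorphism $D\otimes W\to D\otimes W'$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $d\geq2$, let $S$ be any simple $\Lambda$-module. If $d=1$, the radical of $\Lambda$ is nonzero, and we let $S$ be a simple submodule of it. By the theorems of Schur and Wedderburn, $D=\End_\Lambda(S)$ is a finite field. The identification
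\[\Hom_\Lambda(S\otimes W,S\otimes W')=D\otimes\Hom_\K(W,W')=\Hom_D(D\otimes W,D\otimes W')\]
respects composition, and it respects the property of mapping a given subspace of $W$ into a given subspace of $W'$. For \ref{it:em-no} it thus suffices to find a $\Lambda$-linear isomorphism $S\otimes W\to S\otimes W'$ that, like its inverse, shifts the three filtrations by at most $\eps$. Put $K=2T$, and write $M=M(W)$ and $M'=M(W')$.
\begin{steps}
\item \textbf{Several Parameters.} For $d\geq2$ put $m_j(p)=\min\{p_1-jK,\,p_2+jK,\ldots,p_d+jK\}$ and
\[M_p=\sum_{j=1}^{3}S\otimes F^j_{m_j(p)}\subseteq S\otimes W,\]
with the inclusions as structure maps. Since $m_j(p+\eps\one)=m_j(p)+\eps$, we have \ref{it:em-yes}. Conversely, at large $p$ an $\eps$-interleaving consists of an isomorphism $f:S\otimes W\to S\otimes W'$ and its inverse, and by naturality all its components are restrictions of these two maps. At $p=(jK,-jK,\ldots,-jK)+r\one$ with $r<K$ we have $M_p=S\otimes F^j_r$, because $m_i(p)=r-|i-j|K$. Using this at $r\in[0,T]$ and at $r+\eps<K$ gives \ref{it:em-no}.
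\item \textbf{One Parameter.} For $d=1$ let $X$ be the cokernel of
\[S\otimes W\to(\Lambda\otimes W)\oplus(S\otimes W)^3,\qquad z\mapsto(z,-z,-z,-z).\]
The three copies of $S\otimes W$ embed into $X$ as a direct sum $S_1\oplus S_2\oplus S_3$, with quotient $(\Lambda/S)\otimes W$. For each $j$ the first summand induces an isomorphism
\begin{equation}\label{eq:quotient}
\Lambda\otimes W\cong X\Big/\sum_{i\neq j}S_i,
\end{equation}
which identifies $S\otimes W$ with $S_j$ and is compatible with the maps onto $(\Lambda/S)\otimes W$. Put $M_t=0$ for $t<0$, and for $j=1,2,3$ and $0\leq r<K$ put
\[M_{(j-1)K+r}=S_1\oplus\cdots\oplus S_{j-1}\oplus(S\otimes F^j_r)\subseteq X,\]
where the last summand lies in $S_j$. Let $M_t$ be $X$ on $[3K,4K)$, $X/S_3$ on $[4K,5K)$ and $X/(S_2+S_3)$ on $[5K,\infty)$. The structure maps are the inclusions and quotient maps. An $\eps$-isomorphism induces an isomorphism $X\to X'$ that maps $S_j$ onto $S_j'$. Together with its inverse it induces an $\eps$-interleaving of these subquotients, which is \ref{it:em-yes}.
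\item \textbf{An Interleaving Preserves the Three Copies.} Let $(\varphi,\psi)$ be an $\eps$-interleaving with $\eps<T$. Both modules are constant on $[3K,3K+2\eps]$, so $G=\varphi_{3K}:X\to X'$ is an isomorphism with inverse $\psi_{3K}$. Naturality gives $G(M_t)\subseteq M'_{t+\eps}$ for $t\leq3K$. At $t=(j-1)K+T$ this shows that $G$ maps $S_1+\cdots+S_j$ into $S'_1+\cdots+S'_j$. Naturality between $3K$ and $4K$, and between $3K$ and $5K$, shows that $G$ maps the kernels $S_3$ and $S_2+S_3$ into $S'_3$ and $S'_2+S'_3$. Taking intersections, we find that $G$ restricts to maps $f_j:S_j\to S'_j$. The inclusion at $t=(j-1)K+r$ with $0\leq r\leq T$ now gives
\[f_j(S\otimes F^j_r)\subseteq S\otimes F'^j_{r+\eps}.\]
The same argument applies to $G^{-1}$, so $f_j$ is invertible and its inverse satisfies the corresponding inclusion.
\item \textbf{The Three Maps Agree.} By \eqref{eq:quotient}, $G$ induces maps $G_j:\Lambda\otimes W\to\Lambda\otimes W'$ that restrict to $f_j$ on $S\otimes W$. All three induce the same map $(\Lambda/S)\otimes W\to(\Lambda/S)\otimes W'$. So $G_i-G_j$ takes its values in the semisimple module $S\otimes W'$, and it vanishes on the radical of $\Lambda\otimes W$. That radical contains $S\otimes W$. Hence $f_1=f_2=f_3$, which proves \ref{it:em-no}.
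\item \textbf{Presentations.} Both constructions preserve direct sums. If $\dim W\leq3$, the filtrations have at most nine jumps in total. Then $M(W)$ is extended from a grid with a bounded number of points, on which its dimension is bounded. Over the finite field $\K$ there are finitely many such representations, apart from the coordinates of the grid. We fix a presentation for each and insert the coordinates, which gives \ref{it:em-size}.\qedhere
\end{steps}
\end{proof}

Propositions~\ref{prop:rows} and~\ref{prop:embedding} combine into the statement that we use.

\begin{corollary}\label{cor:gap}
Outside the barcode case one can compute, from a sparse system of size $\mu$ and an integer $c\geq1$ and in time polynomial in $\mu$ and $c$, an input with $s\leq s_0$ and $n\leq42s_0c\mu$ with the following properties. If the system has an integer solution with $\|x\|_\infty\leq1$, then $d_I\leq1$. If $d_I<c$, then it has an integer solution with $\|x\|_\infty\leq c$.
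\end{corollary}

\begin{proof}
Take $M(W)$ and $M(W')$, presented summand by summand. If $d_I<c$, they are $c$-interleaved, and $c<T$.
\end{proof}

\section{The Equivalence and the Dichotomy}\label{sec:proofs}
The equivalence follows by choosing the gap $c$ as a large power of the dimension of the lattice.

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Let $s_0$ be the constant of Proposition~\ref{prop:embedding}.
\begin{steps}
\item \textbf{From Lattices to Interleavings.} Assume \ref{it:eq-cvp}. Theorem~\ref{thm:upper} gives a polynomial-time $4c$-test with $c$ as in \eqref{eq:parameters}, and Lemma~\ref{lem:test} gives \ref{it:eq-all} with $\delta=1/(a+3)$. Restricting to $s\leq s_0$ shows that \ref{it:eq-all} implies \ref{it:eq-small}.
\item \textbf{From Interleavings to Lattices.} Assume \ref{it:eq-small}, with the factor $Cn^{1-\delta}$ for an integer $C\geq1$ and $0<\delta<1$. Let $L\subseteq\Z^k$, $t$ and $R$ be given, where $k\geq2$, the case $k=1$ being trivial. Apply Lemma~\ref{lem:lattice}, and reject if it reports $\dist(t,L)>R$. Otherwise let $\mu$ be the size of the system, and put
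\[c=(42Cs_0\mu)^{\lceil1/\delta\rceil},\qquad\text{so that}\qquad C(42s_0c\mu)^{1-\delta}<c.\]
Since $\mu$ is polynomial in $k$, so is $c$. Run the approximation on the input of Corollary~\ref{cor:gap}, and accept iff it returns a value below $c$. If $\dist(t,L)\leq R$, then $d_I\leq1$ and we accept. If we accept, then $d_I<c$, so $\dist(t,L)\leq21ck^3R\leq k^aR$ for a constant $a$. This solves $\CVP_a$.\qedhere
\end{steps}
\end{proof}

For NP-hardness we use the following case of \citet[Theorem~1.1]{hs}. A deterministic polynomial-time reduction maps a 3CNF formula to a basis of an integer lattice of some rank $k$ and a rational $r>0$. If the formula is satisfiable, some nonzero lattice vector has maximum norm at most $r$. Otherwise all nonzero lattice vectors have maximum norm above $k^{1/9}r$. In their construction $k$ is at least the length of the formula.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
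~\begin{steps}
\item \textbf{The Barcode Case.} If $\Lambda$ is semisimple, the functors $\Hom_\Lambda(S,-)$ for the simple modules $S$ identify the category of $\Lambda$-modules with a product of categories of vector spaces over finite fields. An interleaving is then an independent choice of one interleaving in each factor. For $d=1$ the isometry theorem \citep{lesnick} shows that $d_I$ is the largest of the bottleneck distances in the factors. Barcodes and bottleneck distances are computable in polynomial time by matrix reduction and bipartite matching.
\item \textbf{The Linear Factor and Its Optimality.} Item \ref{it:di-upper} is Proposition~\ref{prop:linear} together with Lemma~\ref{lem:test}. An algorithm as in \ref{it:di-opt} satisfies condition \ref{it:eq-small} of Theorem~\ref{thm:equivalence}.
\item \textbf{NP-Hardness.} Let the columns of $B$ be the basis produced from a sufficiently long formula. We may assume $r\geq1$, since otherwise the formula is unsatisfiable. By Cramer's rule we can compute an integer $H\geq1$ of polynomial bit length such that $\|Bz\|_\infty\leq r$ implies $\|z\|_\infty\leq H$. A shortest nonzero vector has an odd coefficient, an observation used in this way by \citet{gmss}. For each $j\leq k$ apply Lemma~\ref{lem:digits} to
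\[Bz-e=0,\qquad z_j-2z'=1,\]
with the bound $\lfloor r\rfloor$ on the entries of $e$ and the bound $H$ on the other unknowns. Then apply Corollary~\ref{cor:gap} with $c=\lfloor k^{1/9}/2\rfloor$.

If the formula is satisfiable, one of the $k$ inputs has $d_I\leq1$. If one of them has $d_I<c$, then there is a nonzero lattice vector $e$ with $\|e\|_\infty\leq2cr\leq k^{1/9}r$, so the formula is satisfiable. For large $k$ all inputs have $n\leq k^C$ with an absolute constant $C$. With $\delta_0=1/(10C)$ we get $n^{\delta_0}<c$ for large $k$, so an approximation within $n^{\delta_0}$ decides satisfiability.\qedhere
\end{steps}
\end{proof}

\begin{remark}
The preprint of \citet{hs} enters only in the last step. With the earlier theorem of \citet{dinur}, by which shortest vectors in the maximum norm are NP-hard to approximate within every constant, the same step excludes every constant factor. All our reductions are deterministic, so Theorem~\ref{thm:equivalence} also holds for randomised and for quantum algorithms with bounded error.
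\end{remark}

\section{Conclusion}\label{sec:conclusion}
Unless $\mathrm P=\mathrm{NP}$, the interleaving distance of diagrams over a fixed finite category is tractable only where it reduces to the isometry theorem. One non-identity morphism in a target poset makes the functorial transfer discrepancy hard to approximate, and so does a second parameter (Theorem~\ref{thm:dichotomy}). In all these cases the linear factor obtained from a single grid has the optimal exponent, unless closest vectors can be approximated within a polynomial factor. For modules with small blocks this assumption is necessary as well as sufficient (Theorem~\ref{thm:equivalence}).

The equivalence has a limited range. The factor $O(sn^{1-\delta})$ improves on $O(n)$ only if $s$ is smaller than $n^\delta$, and we do not know whether a lattice algorithm gives a factor $n^{1-\delta}$ for large indecomposable modules. Such a module can be active at every offset, so the exchange identity does not apply to it. We have not optimised $\delta_0$ or the exponent $5/7$ of Corollary~\ref{cor:conp}. The field is finite throughout, and all statements concern the worst case, so they do not exclude that the distance is easy to approximate on the modules of particular data sets.

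\end{document}
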